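\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\zzgril}{\textsc{Zz-Gril}}
\newcommand{\zz}{\mathbb{ZZ}}
\newcommand{\z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\du}{d_{\mathcal U}}
\newcommand{\up}[1]{{\uparrow}#1}
\newcommand{\Sc}{\mathsf{Sc}}
\newcommand{\Ga}{\mathsf{Ga}}
\DeclareMathOperator{\colim}{colim}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Full Zigzag Persistence: A Barrier to Stable Invariants\\ beyond the Quasi Zigzag Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
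Quasi zigzag persistence combines one zigzag direction with one monotone direction. We show that its stability does not survive a second zigzag direction, whichever invariant of the modules is used. We consider filtrations in which each simplex is present on a box of parameters, and perturb them by moving the sides of the boxes. With at least two zigzag directions, any two finitely presented modules over a prime field arise, in any prescribed positive degree, from two filtrations that are at most one time step apart. Hence every Lipschitz stable invariant of such a module has bounded range. We also determine what Lipschitz stable invariants of all homology degrees together can detect as the grid is refined: exactly the degree zero module and one Euler number for each component of its support. The negative results carry over to level sets of piecewise linear maps to the plane.
\end{abstract}

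\section{Introduction}

In time-varying data, simplices leave as well as enter. Zigzag persistence~\cite{CdS} accommodates this, and it has a satisfactory stability theory~\cite{CdSM,BL}. Dey and Samaga~\cite{DS} combined a zigzag direction for time with a monotone direction for scale, and called the result \emph{quasi zigzag} persistence. They summarize a module over this poset $\zz\times\z$ by \zzgril{}, a landscape of generalized ranks~\cite{KM} adapted from~\cite{GRIL}. Flammer and H\"uper~\cite{FH} studied a related landscape. In both works, stability is a main reason for using the invariant as a feature in learning.

The natural next step is to let the second parameter zigzag too. Modules over $\zz\times\zz$ arise, for example, from the joint level sets of two functions. The definition of the landscape still makes sense. If it turns out to be unstable, one may hope to repair it with other subposets, another invariant, or another distance.

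In this paper, we show that no such repair exists. We work over $\zz^a\times\z^b$ with $a\ge2$ and $b\ge0$. Each simplex is present on a box, a perturbation moves the sides of the boxes, and an invariant is stable if it is Lipschitz under these perturbations.
\begin{enumerate}
\item \emph{One degree.} Over a prime field and for any $p\ge1$, any two finitely presented modules are the $p$-th homology of two filtrations of one complex that differ by at most one time step (Theorem~\ref{thm:one}). So a stable invariant of $H_p$ varies no more over all such modules than it may vary in one time step.
\item \emph{All degrees.} Over any field, take two filtrations with isomorphic $H_0$ and with equal Euler numbers on the components of their support. Every stable invariant of $(H_p)_{p\ge0}$ keeps them within a bounded number of grid units, however fine the grid is. For any other pair, the largest stable distance grows at least linearly with the resolution (Theorem~\ref{thm:all}).
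\end{enumerate}
Section~\ref{sec:cons} transfers the negative results to level sets under sup-norm perturbations, and gives a version for invariants that also use cup products or other homotopy information. In contrast, \zzgril{} over $\zz\times\z$, with the worms of~\cite{GRIL}, is unbounded and $1$-Lipschitz under the same perturbations (Proposition~\ref{prop:quasi}).

The closest earlier work is by MacPherson and Patel~\cite{MP} and by Berkouk~\cite{Ber}. MacPherson and Patel point out in their introduction that, over a manifold of higher dimension, the largest locally constant summand of a Leray cosheaf is unstable. They also state that no construction of persistent local systems from this cosheaf alone is both stable and correct for fibrations. This anticipates the failure of the landscape itself. Our results impose no condition on fibrations, allow values in any metric space, allow all degrees to be used jointly, and identify what survives.

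Berkouk shows that a distance on compactly supported constructible functions that is continuous for the convolution distance sees only the Euler integral. His theorem needs only continuity and holds already on the line, but it concerns pointwise Euler characteristics. Ours needs a Lipschitz bound and concerns entire modules with their structure maps, for which the conclusion is false with one zigzag direction. The question of finding the largest stable distance on modules goes back to Lesnick~\cite{Les}. For monotone parameters, prime fields and positive degrees, he showed that it is the interleaving distance.

\section{Overview}\label{sec:overview}

We identify the zigzag poset $\zz$ with the integers, ordered by $2i<2i\pm1$. As in~\cite{DS}, even indices carry the snapshots and odd indices lie between them, so one time step is two grid units. Let $P=\zz^a\times\z^b$ with the product order. A \emph{module} is a functor from $P$ to vector spaces over a field $\FF$. For an order-convex set $U\subseteq P$, the module $\FF_U$ is $\FF$ on $U$, with identity maps, and zero elsewhere. Write $\up x=\{y:y\ge x\}$. The modules $\FF_{\up x}$ are projective, and a module is \emph{finitely presented} if it is the cokernel of a map between finite sums of them. For $b=0$ this just means finite total dimension. We write $U^\epsilon$ for the set of points of $P$ within $\ell^\infty$-distance $\epsilon$ of $U$.

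A simplex that belongs to the snapshots $2i,\dots,2j$ is present on $[2i-1,2j+1]$. This suggests the following model of the data.

\begin{definition}[Box filtration]
A \emph{box} is a set
\[
B=\prod_{i\le a}[l_i,r_i]\times\prod_{i>a}[h_i,\infty),
\]
where $l_i\le r_i$ are odd integers and the $h_i$ are integers. A \emph{box filtration} $K$ of a finite CW complex $X$ assigns a box $B_\sigma$ to each cell $\sigma$ so that, for all $x\in P$, the cells with $x\in B_\sigma$ form a subcomplex $K_x$. It is \emph{simplicial} if $X$ is a simplicial complex. For two box filtrations of the same complex, $d(K,K')$ is the largest difference between corresponding endpoints of $B_\sigma$ and $B'_\sigma$, over all $\sigma$.
\end{definition}

Boxes are upsets, so $x\mapsto H_p(K_x;\FF)$ is a module $H_pK$. Each $\up x$ is a box, and a cell with this box is said to be \emph{born at} $x$. Allowing a simplex to be present on a finite union of boxes gives no new modules (Lemma~\ref{lem:principal}). Our perturbations only move insertions and deletions; they never create or cancel one. Allowing more perturbations would only make stability harder to achieve.

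The basic phenomenon is visible in a cone over a $4$-cycle. Let $P=\zz^2$ and let the cycle be present on a large box around the origin. The apex $z$ is born at the origin, the spokes $s_i$ at $(\pm1,0)$ and $(0,\pm1)$, and the triangles $c_i$ at $(\pm1,\pm1)$; see Figure~\ref{fig:scan}. At most one triangle is present at any point, so $H_1$ is the constant module $\FF$ on the large box. Now let all nine simplices be born at the origin. This is a perturbation by one time step, and it makes $H_1$ vanish at the origin. The landscape at the origin drops from an arbitrarily large value to zero.

\begin{figure}[ht]
\[
\begin{array}{ccccc}
\{z,s_1,s_2,c_1\}&\longleftarrow&\{z,s_1\}&\longrightarrow&\{z,s_0,s_1,c_0\}\\
\uparrow&&\uparrow&&\uparrow\\
\{z,s_2\}&\longleftarrow&\{z\}&\longrightarrow&\{z,s_0\}\\
\downarrow&&\downarrow&&\downarrow\\
\{z,s_2,s_3,c_2\}&\longleftarrow&\{z,s_3\}&\longrightarrow&\{z,s_3,s_0,c_3\}
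\end{array}
\]
\caption{Scanning a cell. Its nine pieces are spread over a $3\times3$ square of $\zz^2$, and no complex contains the whole cell.}
\label{fig:scan}
\end{figure}

We call this \emph{scanning} the disc. The homology modules cannot tell how a scanned cell is attached. We can therefore scan a cell, change its attaching map, and gather it again, all at bounded cost. Doing so one dimension at a time takes the whole complex apart.

\section{Stable Invariants}\label{sec:stable}

In this section, we define stability and state the main results. Write $K\equiv K'$ if $H_pK\cong H_pK'$ for every $p\ge0$.

\begin{definition}[Stable invariant]
An \emph{invariant} $\Phi$ maps isomorphism classes of graded modules to an extended pseudometric space. It is \emph{$\kappa$-stable}, where $\kappa>0$, if
\[
\operatorname{dist}\bigl(\Phi(H_*K),\Phi(H_*K')\bigr)\le\kappa\, d(K,K')
\]
for all simplicial box filtrations $K,K'$ of a common complex.
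\end{definition}

A \emph{levelwise equivalence} is a natural family of homotopy equivalences $K_x\to K'_x$. The next lemma, proved in Appendix~\ref{app}, lets us use CW complexes freely.

\begin{lemma}\label{lem:triang}
For every finite CW complex $X$ there are a finite simplicial complex $\hat X$ of the same dimension and a map $\pi$ from the simplices of $\hat X$ to the cells of $X$ with the following property. For every box filtration $K$ of $X$, the boxes $B_{\pi(\tau)}$ define a box filtration of $\hat X$ that is levelwise equivalent to $K$.
\end{lemma}

\begin{definition}[Universal distance]
Let $\du(K,K')$ be the infimum of $\sum_i d(A_i,A'_i)$ over all finite chains of box filtrations with
\[
K\equiv A_1,\qquad A'_i\equiv A_{i+1}\ \ (1\le i<k),\qquad A'_k\equiv K',
\]
in which $A_i$ and $A'_i$ filter the same complex.
\end{definition}

By Lemma~\ref{lem:triang}, a $\kappa$-stable invariant separates $K$ and $K'$ by at most $\kappa\,\du(K,K')$. Conversely, $\du$ depends only on the homology modules and is at most $d$. So it is the largest $1$-stable distance.

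\subsection{One Zigzag Direction}

Let $a=b=1$. The generalized rank $\rk^M(I)$ over a connected subposet $I$ is the rank of $\lim M|_I\to\colim M|_I$. The \emph{worm} $W_\delta(x)$ is the union of the $\ell^\infty$-balls of radius $\delta$ centered at $x+(j,-j)$ for $|j|\le\delta$.\footnote{This is the $2$-worm of~\cite{GRIL}. In~\cite{DS} only the balls with $j\in\{-\delta,0,\delta\}$ are kept. We keep all of them because we need $W_\delta(x)^\epsilon\subseteq W_{\delta+\epsilon}(x)$. With three balls and $\delta,\epsilon\ge1$, this inclusion fails at $x+(-2\delta-\epsilon,-\epsilon)$.} The \zzgril{} of $M$ is
\[
\lambda^M(x,k)=\sup\{\delta\in\z_{\ge0}:\rk^M(W_\delta(x))\ge k\},\qquad k\ge1,\quad\sup\emptyset=0 .
\]
The stability statement in~\cite{DS} refers to an interleaving distance between modules. For comparison with our theorems we need one that refers to the data. We prove it directly in Appendix~\ref{app}.

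\begin{proposition}\label{prop:quasi}
For box filtrations $K,K'$ of a common complex over $\zz\times\z$, and every $p\ge0$,
\[
\|\lambda^{H_pK}-\lambda^{H_pK'}\|_\infty\le d(K,K').
\]
\end{proposition}

A $p$-sphere present on a large box has a large landscape. So $\zz\times\z$ carries unbounded stable invariants in every degree.

\subsection{Two or More Zigzag Directions}

\begin{theorem}\label{thm:one}
Let $a\ge2$, $b\ge0$ and $p\ge1$, and let $\FF$ be a prime field. For any two finitely presented modules $M,N$ there are box filtrations $K,K'$ of one simplicial complex of dimension at most $p+1$ such that
\[
H_pK\cong M,\qquad H_pK'\cong N,\qquad d(K,K')\le2 .
\]
\end{theorem}

\begin{corollary}\label{cor:one}
Under these assumptions, the values of a $\kappa$-stable invariant of $H_p$ alone on finitely presented modules have diameter at most $2\kappa$.
\end{corollary}

For $b=0$ the converse holds trivially, because distinct box filtrations are at distance at least $2$. In that case the corollary describes all stable invariants of $H_p$.

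To treat all degrees together, we need two more notions. The \emph{support} of $K$ is the union of its boxes, which is also the support of $H_0K$. We call its connected components \emph{regions}. Two boxes lie in the same region exactly when a sequence of intersecting boxes joins them. The \emph{Euler number} of a region $R$ is $\chi_R(K)=\sum_{B_\sigma\subseteq R}(-1)^{\dim\sigma}$. An interval with odd endpoints contains one more odd integer than even integers. Therefore
\begin{equation}\label{eq:euler}
\chi_R(K)=\sum_x(-1)^{\#\{i\le a\,:\,x_i\text{ even}\}}\,\chi(K_x),
\end{equation}
where $x$ runs over the points of $R$ whose last $b$ coordinates all equal one sufficiently large integer. In particular, the homology modules determine the Euler numbers.

For odd $m\ge1$, the \emph{refinement} $mK$ is obtained by multiplying all endpoints of all boxes by $m$. It records the same data on a grid that is $m$ times finer.

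\begin{theorem}\label{thm:all}
Let $a\ge2$ and $b\ge0$, and let $\FF$ be any field. Let $K,K'$ be box filtrations of two simplicial complexes of dimension at most $n$.
\begin{enumerate}
\item[(i)] If $H_0K\cong H_0K'$ and $\chi_R(K)=\chi_R(K')$ for every region $R$, then for all odd $m\ge1$,
\[
\du(mK,mK')\le8(n+a+b)+12 .
\]
\item[(ii)] Otherwise, $\du(mK,mK')\ge m/2$ for all odd $m\ge1$.
\end{enumerate}
\end{theorem}

The bound in (i) does not depend on the number of simplices or on the size of the boxes. In the units of the original grid, the distance is $\du(mK,mK')/m$. It tends to zero in case (i) and is at least $1/2$ in case (ii).

\section{Construction}\label{sec:construction}

From now on $a\ge2$. We use one standard fact repeatedly~\cite[Proposition~0.18]{Hat}. Suppose that cells $e$, born at points $x_e$, are attached to a box filtration $L$. Changing the attaching map of each $e$ by a homotopy inside $L_{x_e}$ changes the result only by levelwise equivalences.

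\subsection{Scanning a Cell}

Let $L$ be a box filtration and $E$ a finite set. For each $e\in E$, fix a dimension $n_e\ge2$, a point $x_e\in P$, a vertex $v_e$ of $L_{x_e}$, and a based cellular map
\[
\phi_e:(S^{n_e-1},*)\to(L_{x_e},v_e).
\]
Let $L\cup_\phi E$ be obtained by attaching, along each $\phi_e$, an $n_e$-cell born at $x_e$.

We replace each such cell by nine cells, dropping the index $e$.
\begin{itemize}
\item An $(n-2)$-cell $z$ is attached at $v$, so that $\Sigma=v\cup z$ is an $(n-2)$-sphere. For $n=2$, the cell $z$ is a new vertex.
\item Four $(n-1)$-cells $s_i$, $i\in\z/4$, are attached along $\Sigma$, so that each closure $\bar s_i$ is a disc bounded by $\Sigma$. Fix based homeomorphisms $\iota_i:S^{n-1}\to\bar s_i\cup\bar s_{i+1}$.
\item For $i=1,2,3$, an $n$-cell $c_i$ is attached along $\iota_i$. An $n$-cell $c_0$ is attached along the concatenation $\iota_0\cdot\phi$.
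\end{itemize}
We filter this complex in two ways, both extending $L$.

\begin{definition}[Gathered and scanned filtrations]
In the \emph{gathered} filtration $\Ga(L,\phi)$, all nine cells of $e$ are born at $x_e$.

For the \emph{scanned} filtration $\Sc(L,\phi)$, choose $u\le x_e$ whose first two coordinates are even and whose other coordinates are those of $x_e$. We require $v_e\in L_u$. Adding $(\pm1,0)$ and $(0,\pm1)$ to the first two coordinates of $u$ gives four points $w_i$. Adding $(\pm1,\pm1)$ gives four points $q_i$. Number them cyclically so that $w_i,w_{i+1}\le q_i$ and $x_e\le q_0$. Then $z$ is born at $u$, $s_i$ at $w_i$, and $c_i$ at $q_i$.
\end{definition}

The condition $x_e\le q_0$ ensures that the image of $\phi_e$ is present whenever $c_0$ is. Put
\[
O_e=\{y\ge u:(y_1,y_2)=(u_1,u_2)\}.
\]

\begin{lemma}\label{lem:scan}
The following hold.
\begin{enumerate}
\item[(i)] $d(\Ga(L,\phi),\Sc(L,\phi))\le2$.
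\item[(ii)] $\Ga(L,\phi)\equiv L\cup_\phi E$, through levelwise equivalences.
\item[(iii)] As a functor from $P$ to the homotopy category, $\Sc(L,\phi)$ is independent of the maps $\phi_e$ up to isomorphism. Moreover,
\[
H_p\Sc(L,\phi)\cong H_pL\oplus\bigoplus_{e\,:\,n_e=p+2}\FF_{O_e}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The boxes $\up x_e,\up u,\up w_i,\up q_i$ differ only in their first two factors, and these are subintervals of $[u_1-1,u_1+1]$ and $[u_2-1,u_2+1]$.

(ii) The subcomplex $\bar c_1\cup\bar c_2\cup\bar c_3$ consists of three balls glued along the discs $\bar s_2$ and $\bar s_3$, so it is contractible. It contains $z$ and every $s_i$, and it meets $L$ only in $v$. Collapsing it to $v$, for each $e$, is a levelwise equivalence. The remaining cell $c_0$ is then attached along the concatenation of a constant map with $\phi$. This map is homotopic to $\phi$ in $L_{x_e}$.

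(iii) Let $A_y$ be the union of $L_y$ and the spheres $\Sigma_e$ with $y\in O_e$. We claim that $\Sc(L,\phi)_y$ deformation retracts onto $A_y$. The pieces of different $e$ meet only in $L$, so we treat them separately.

If $y\not\ge u$, no piece is present. If $y\in O_e$, only $z$ is present. Otherwise the pieces present are $\{z,s_i\}$ or $\{z,s_i,s_{i+1},c_i\}$ for one $i$. Unless $c_0$ is among them, they form a disc attached to $L_y$ at $v$. If $c_0$ is among them, they turn $L_y$ into $L_y\vee S^{n-1}$ with an $n$-cell attached along $\iota_0\cdot\phi$. Up to a reflection of the sphere, this is the reduced mapping cylinder of $\phi$, which deformation retracts onto $L_y$. The claim follows.

For $y\le y'$, define $A_y\to A_{y'}$ to send $\Sigma_e$ to $v_e$ if $y\in O_e$ and $y'\notin O_e$, and to be the inclusion elsewhere. Each collapsed sphere bounds a disc $\bar s_i$ in $\Sc(L,\phi)_{y'}$. Hence the equivalences $A_y\hookrightarrow\Sc(L,\phi)_y$ commute with the structure maps up to homotopy. The diagram $A$ does not involve $\phi$, and its homology is as stated.
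\end{proof}

\subsection{Realizing Two Modules}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We first realize $M$ by the usual presentation complex; compare~\cite{CZ,Les}. Write $M$ as the cokernel of
\[
(t_{ij}):\bigoplus_j\FF_{\up y_j}\to\bigoplus_i\FF_{\up x_i},
\]
where $t_{ij}=0$ unless $x_i\le y_j$. Since $\FF$ is a prime field, after rescaling columns we can represent the entries by integers, representing zero by zero.

Take one vertex $v$, with a box that contains all the boxes used below. Attach at $v$ a $p$-sphere born at each $x_i$. For each $j$, attach a $(p+1)$-cell born at $y_j$ to the spheres with $x_i\le y_j$, with degrees $t_{ij}$. The resulting filtration $L$ has $H_pL\cong M$ by cellular homology.

Let $E$ contain one further $(p+1)$-cell for each $i$, born at $x_i$ and attached by the identity of the $i$-th sphere. These cells have dimension at least $2$. Write $\Sc_M$ and $\Ga_M$ for the scanned and gathered filtrations. Lemma~\ref{lem:scan} gives
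\[
H_p\Sc_M\cong H_pL\cong M,\qquad H_p\Ga_M\cong H_p(L\cup_\phi E)=0 .
\]
Do the same for $N$, with the same vertex $v$, and set
\[
K=\Sc_M\vee\Ga_N,\qquad K'=\Ga_M\vee\Sc_N .
\]
These are filtrations of one complex, with $H_pK\cong M$, $H_pK'\cong N$ and $d(K,K')\le2$. Lemma~\ref{lem:triang} makes them simplicial.
\end{proof}

\subsection{Detaching Cells and Moving Spheres}

Let $\mu$ be a finite multiset of symbols $(j,x)$, where $j\ge1$ and $x$ lies in the support of $L$. We form $L\vee\mu$ by attaching, for each symbol, a $j$-sphere born at $x$ to some vertex of $L_x$. Whichever vertices are chosen,
\[
H_j(L\vee\mu)\cong H_jL\oplus\bigoplus_{(j,x)\in\mu}\FF_{\up x}.
\]

\begin{lemma}\label{lem:detach}
Suppose that $K$ is obtained by attaching to $L$ finitely many cells $e$ of dimensions $n_e\ge2$, born at points $x_e$. Let $\mu$ consist of the symbols $(n_e,x_e)$. Then $\du(K,L\vee\mu)\le4$.
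\end{lemma}

\begin{proof}
After homotopies, we may assume that each attaching map $\phi_e$ is cellular and based at a vertex $v_e$. Let $*$ denote the constant maps to these vertices. Let $L^+$ be $L$ with the box of every vertex extended by $2$ on both sides in the first two coordinates. This is a box filtration, and $v_e\in L^+_u$ as required for scanning. By Lemma~\ref{lem:scan},
\[
K\equiv\Ga(L,\phi),\qquad \Sc(L^+,\phi)\equiv\Sc(L^+,*),\qquad \Ga(L,*)\equiv L\vee\mu .
\]
Both $d(\Ga(L,\phi),\Sc(L^+,\phi))$ and $d(\Sc(L^+,*),\Ga(L,*))$ are at most $2$.
\end{proof}

Next we show that spheres can be transported over any distance at bounded cost. A long move is replaced by many simultaneous short ones. This step is analogous to the concentration of Euler mass in~\cite{Ber}.

\begin{lemma}\label{lem:spheres}
If $L\vee\mu$ and $L\vee\nu$ have the same Euler number on every region, then $\du(L\vee\mu,L\vee\nu)\le10$.
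\end{lemma}

\begin{proof}
We use two operations. Call $(j,x)+(j+1,x)$ a \emph{pair}. Any number of pairs can be added at total cost $4$. Indeed, for each pair attach a $j$-sphere and a $(j+1)$-cell filling it, both born at $x$. This does not change the homology. Then detach the filling cells by Lemma~\ref{lem:detach}.

Call $x$ and $y$ \emph{adjacent} if they differ by $1$ in one coordinate and agree in the others. Adjacent points are comparable. At total cost $2$, any number of symbols $(j,x)$ can be replaced by symbols $(j,y)$ with $y$ adjacent to $x$ and in the support. To do so, attach each such sphere at a vertex of $L_{\min(x,y)}$ and change its box from $\up x$ to $\up y$.

Consider the free abelian group on the symbols, modulo pairs and differences $(j,x)-(j,y)$ with $x,y$ adjacent. The map $(j,x)\mapsto(-1)^j[\text{region of }x]$ identifies this quotient with the free abelian group on the regions. By assumption, $\mu-\nu$ vanishes in it. Thus
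\[
\mu+\gamma-\xi+\eta=\nu+\gamma',
\]
where $\gamma,\gamma'$ are sums of pairs, $\xi=\sum_i(j_i,x_i)$, $\eta=\sum_i(j_i,y_i)$, and each $x_i$ is adjacent to $y_i$. By adding the same pairs to $\gamma$ and $\gamma'$, we may assume that $\gamma$ contains $\xi$. Now add $\gamma$, replace $\xi$ by $\eta$, and remove $\gamma'$. The cost is at most $4+2+4$.
\end{proof}

\subsection{The Upper Bound}

To apply Lemma~\ref{lem:detach}, we need every cell to be born at a point. Define $\theta:\RR^{a+b}\to P$ coordinatewise. In a zigzag coordinate, $\theta$ fixes the odd integers and sends $(2i-1,2i+1)$ to $2i$. In a monotone coordinate, it is the floor function. A real point $t$ lies in the convex hull of a box exactly when $\theta(t)$ lies in the box.

Let $\Delta_x\subseteq\RR^{a+b}$ be the convex hull of $\{y:y\le x\}$. Its factors are $\{x_i\}$ for an even zigzag coordinate, $[x_i-1,x_i+1]$ for an odd one, and $(-\infty,x_i]$ for a monotone one. The next construction is a cubical homotopy colimit.

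\begin{lemma}\label{lem:principal}
Let $(K_x)_{x\in P}$ be subcomplexes of a finite simplicial complex $X$ of dimension at most $n$, with each simplex present on a finite union of boxes. Then $K$ is levelwise equivalent to a box filtration $T$ of dimension at most $n+a+b$ in which every cell is born at a point.
\end{lemma}

\begin{proof}
Choose an integer $\rho$ above all the endpoints $h_i$. Let $Q$ range over the cubes, of all dimensions, of the unit grid whose last $b$ coordinates are at most $\rho$. In the order of $P$, each $Q$ has a least vertex $\min Q$ and a greatest vertex $\max Q$. The cells $\sigma\times Q$ with $\sigma\in K_{\min Q}$ form a finite subcomplex of $X\times\RR^{a+b}$. Its fiber over a point $t$ of one of these cubes is $K_{\theta(t)}$. Let $\sigma\times Q$ be born at $\max Q$. Then $T_x$ is the part of the complex over $\Delta_x$.

Let $\bar x$ be $x$ with its last $b$ coordinates truncated at $\rho$. As $t$ moves in a straight line toward $\bar x$ within the truncated $\Delta_x$, the point $\theta(t)$ is nondecreasing in $P$. So this motion deformation retracts $T_x$ onto $K_{\bar x}\times\{\bar x\}$. Since $K_{\bar x}=K_x$, projection to $X$ is a levelwise equivalence.
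\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
We have $(mK)_x=K_{\theta(x/m)}$, and $x\mapsto\theta(x/m)$ is order preserving for odd $m$. Scaling also preserves which boxes intersect. Hence $mK$ and $mK'$ satisfy the same hypotheses, and we may assume $m=1$.

Replace $K$ by the filtration $T$ of Lemma~\ref{lem:principal}, and let $G$ be its $1$-skeleton. Apply Lemma~\ref{lem:detach} to all cells of $T$ of dimension $n+a+b$, then to those of one dimension less, and so on down to dimension $2$. This is possible because the spheres produced in earlier rounds are attached only at vertices. We obtain
\begin{equation}\label{eq:graph}
\du(K,G\vee\mu)\le4(n+a+b-1).
\end{equation}
The cells of $G\vee\mu$ have the same dimensions and boxes as those of $T$. By~\eqref{eq:euler}, its Euler numbers are those of $K$. Construct $G'$ and $\mu'$ from $K'$ in the same way.

The cellular chain modules $C_0,C_1$ of $G$ are projective and fit into an exact sequence
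\[
0\to H_1G\to C_1\to C_0\to H_0K\to0 .
\]
The same holds for $G'$. Since $H_0K\cong H_0K'$, the long form of Schanuel's lemma~\cite[\S5A]{Lam} gives
\[
H_1G\oplus C'_1\oplus C_0\;\cong\;H_1G'\oplus C_1\oplus C'_0 .
\]
Let $\alpha$ have a symbol $(1,x)$ for each edge of $G'$ and each vertex of $G$, where $x$ is its birth point. Define $\alpha'$ symmetrically. The isomorphism says that $G\vee\alpha\equiv G'\vee\alpha'$.

Choose a multiset $\beta$ of circles and $2$-spheres so that $G\vee(\alpha+\beta)$ has the Euler numbers of $K$. Then
\[
G\vee(\alpha+\beta)\equiv G'\vee(\alpha'+\beta),
\]
and by~\eqref{eq:euler} the right side has the Euler numbers of $K'$. Two applications of Lemma~\ref{lem:spheres} give $\du(G\vee\mu,G'\vee\mu')\le20$. Adding~\eqref{eq:graph} for $K$ and for $K'$ gives $8(n+a+b)+12$.
\end{proof}

\subsection{The Lower Bound}

The first half of the following proof is the usual cosheaf argument for the stability of connected components; see~\cite{Cur,dSMP}.

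\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
Suppose that a chain of total cost $\epsilon<m/2$ joins $mK$ to $mK'$. We show that the hypotheses of (i) hold.

For a box filtration $A$ and a product $U\subseteq P$ of integer intervals, put $A_U=\bigcup_{x\in U}A_x$. A box $B$ either misses $U$ or meets it in a connected upset of $U$. So $\colim_U\FF_B$ is $0$ or $\FF$ accordingly. Since colimits are right exact,
\[
H_0(A_U)\cong\colim_UH_0A,
\]
naturally in $U$. Thus $U\mapsto H_0(A_U)$ depends only on $H_0A$. If $d(A,A')\le\delta$, then $A_U\subseteq A'_{U^\delta}$ and $A'_U\subseteq A_{U^\delta}$. Composing along the chain gives natural maps
\[
H_0((mK)_U)\to H_0((mK')_{U^\epsilon}),\qquad H_0((mK')_U)\to H_0((mK)_{U^\epsilon}),
\]
whose composites are induced by $U\subseteq U^{2\epsilon}$.

Take $U=P\cap m\Delta_x$, which is increasing in $x$. For $0\le\delta<m$, the set $U^\delta$ meets a refined box $mB$ exactly when $x\in B$. Hence $(mK)_{U^\delta}=K_x$ and $(mK')_{U^\delta}=K'_x$. Since $2\epsilon<m$, the two maps are inverse isomorphisms between $H_0K$ and $H_0K'$.

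In particular, $K$ and $K'$ have the same regions. For a region $R$, let $N_R$ be the $\epsilon$-thickening of the corresponding region of $mK$. Disjoint boxes are at least $2$ apart in some zigzag coordinate. So different sets $N_R$ are at distance at least $2m-2\epsilon>m$, which exceeds both $1$ and $\epsilon$.

Every filtration in the chain has its support in the union of the $N_R$, and each of its regions lies in a single $N_R$. Consider the alternating count of the cells whose boxes lie in $N_R$. A perturbation of size at most $\epsilon$ preserves this count, and so does $\equiv$, by~\eqref{eq:euler}. Therefore $\chi_R(K)=\chi_R(K')$.
\end{proof}

\section{Applications}\label{sec:cons}

\subsection{Level Sets of Several Functions}

Let $b=0$. A piecewise linear (PL) map $f:Y\to\RR^a$ on a compact polyhedron has the \emph{level set filtration} $\mathcal L(f)_x=f^{-1}(\Delta_x)$. This is the several-variable form of the level set zigzag of~\cite{CdSM}.

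\begin{proposition}\label{prop:level}
Let $K,K'$ be box filtrations of a simplicial complex $X$ over $\zz^a$, with $d(K,K')\le\epsilon$. There are a compact polyhedron $Y$ and PL maps $f,g:Y\to\RR^a$ such that $\|f-g\|_\infty\le\epsilon$ and $\mathcal L(f),\mathcal L(g)$ are levelwise equivalent to $K,K'$, respectively.
\end{proposition}

\begin{proof}
Regard boxes as convex subsets of $\RR^a$, and put
\[
F_\sigma=\{(s,t)\in B_\sigma\times B'_\sigma:\|s-t\|_\infty\le\epsilon\},\qquad Y=\bigcup_\sigma\bar\sigma\times F_\sigma .
\]
Let $f$ and $g$ be the coordinates $s$ and $t$. Project $f^{-1}(\Delta_x)$ to $X$. The fiber over an interior point of $\sigma$ is the convex polytope $\{(s,t)\in F_\sigma:s\in\Delta_x\}$. Every point of $B_\sigma$ is within $\epsilon$ of $B'_\sigma$. So the fiber is nonempty exactly when $B_\sigma$ meets $\Delta_x$, that is, when $x\in B_\sigma$.

A PL surjection of compact polyhedra with contractible fibers is a homotopy equivalence~\cite{Sma}. Hence the projections $f^{-1}(\Delta_x)\to K_x$ form a levelwise equivalence. The argument for $g$ is symmetric.
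\end{proof}

Consequently, an invariant of level set modules that is $\kappa$-Lipschitz in the sup norm, on all compact polyhedra, is $\kappa$-stable. Corollary~\ref{cor:one} and Theorem~\ref{thm:all}(i) apply to it. In particular, over a prime field and in any positive degree, any two $\zz^2$-modules of finite total dimension are the level set modules of two PL maps to the plane that differ by at most two grid units.

\subsection{Invariants of Homotopy Types}

One might try to recover stability by adding cup products or Steenrod operations to the modules. These are determined by $K$ as a functor from $P$ to the homotopy category. Define $\du^h$ like $\du$, with $\equiv$ replaced by isomorphism of such functors. As before, $\kappa\,\du^h$ bounds every $\kappa$-stable invariant of these functors.

A \emph{site} of $K$ is a pair $(x,c)$ with $c\in\pi_0(K_x)$. Sites are ordered by the structure maps. Since boxes are connected, the components of the poset of sites correspond to the components of the underlying complex. So an isomorphism $\pi_0K\cong\pi_0K'$ of set-valued functors matches the components of the two complexes.

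\begin{theorem}\label{thm:homotopy}
Let $a\ge2$ and $b\ge0$, and let $K,K'$ be box filtrations of simplicial complexes of dimension at most $n$. Suppose that there is an isomorphism $\pi_0K\cong\pi_0K'$ under which matched components of the complexes have equal Euler characteristics. Then $\du^h(mK,mK')\le8(n+a+b)+12$ for all odd $m\ge1$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:all}(i), now recording in each symbol the site at which the sphere is attached. Moving the attaching vertex within a site is a homotopy of the attaching map. So $L\vee\mu$ is well defined up to levelwise equivalence. Lemma~\ref{lem:detach} holds for $\du^h$ by Lemma~\ref{lem:scan}(ii) and (iii). The proof of Lemma~\ref{lem:spheres} then applies with sites in place of points, and with components of the complex in place of regions. Formula~\eqref{eq:euler} holds for each component of the complex separately, summing over its support. It remains to replace Schanuel's lemma.

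Form a filtered graph $\Gamma$ from $G\sqcup G'$ as follows. For each vertex $v$ of either graph, born at $x$, add an edge $e_v$ born at $x$. It joins $v$ to a vertex of the corresponding component of the other graph at $x$.

Consider the subgraph formed by $G$, the vertices $v'$ of $G'$, and their edges $e_{v'}$. It collapses levelwise onto $G$. The remaining edges are those of $G'$ and the $e_v$ with $v\in G$. By naturality of $\pi_0G\cong\pi_0G'$, each of them has both ends in one component of the subgraph at its birth. Its attaching map is therefore homotopic to a constant there. Hence $\Gamma$ is levelwise equivalent to $G\vee\alpha$, and by symmetry to $G'\vee\alpha'$.

These equivalences respect sites, so they persist after attaching $\beta$. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}

We showed that the restriction to one zigzag direction in quasi zigzag persistence is essential for stability. With two or more such directions, Lipschitz stable invariants of the homology modules detect, under refinement, only $H_0$ and the Euler numbers. A richer stable theory must retain more than these modules. Examples are the homology of preimages of large sets~\cite{Cur}, bisheaves~\cite{MP}, and derived pushforwards~\cite{KS}.

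Our perturbations use both zigzag coordinates, and the complexes are built for the purpose. The results do not address a fixed underlying manifold, or data in which one of two zigzag coordinates is known exactly.

\appendix
\section{Proofs for Section~\ref{sec:stable}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:triang}]
We use the construction of~\cite[Theorem~2C.5]{Hat} and keep track of subcomplexes. Adding cells in order of dimension, we build $\hat X$, $\pi$ and a map $\psi:\hat X\to X$. We maintain the following property: for every subcomplex $A$, the set $\hat A=\pi^{-1}(A)$ is a subcomplex and $\psi:\hat A\to A$ is a homotopy equivalence.

Vertices are copied. Let $e$ be a $j$-cell with $j\ge1$ and attaching map $\phi$, and let $A_e$ be the smallest subcomplex containing the image of $\phi$. By induction and simplicial approximation, there is a simplicial map $\hat\phi$ from a triangulated $S^{j-1}$ to $\hat A_e$ with $\psi\hat\phi\simeq\phi$ in $A_e$. Attach the simplicial mapping cone of $\hat\phi$, and let $\pi$ send its new simplices to $e$. Extend $\psi$ over it using this homotopy and the characteristic map of $e$.

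A subcomplex that contains $e$ also contains $A_e$. So the gluing lemma for homotopy equivalences preserves the property. Finally, take $A=K_x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quasi}]
Let $\epsilon=d(K,K')$, $I=W_\delta(x)$ and $J=W_{\delta+\epsilon}(x)$, so that $I^\epsilon\subseteq J$. By symmetry, it suffices to show
\[
\rk^{H_pK}(J)\le\rk^{H_pK'}(I).
\]
Write $J=\{(t,y):t_0\le t\le t_1,\ F(t)\le y\le G(t)\}$. The functions $F,G$ are nonincreasing, and $F\le x_2\le G$. Let $f$ be the lower boundary of $I$. Denote by $t^-$ and $t^+$ the even and the odd member of $\{t,t+1\}$. Write $B_\sigma=[l_\sigma,r_\sigma]\times[h_\sigma,\infty)$, with primes for $K'$, and put $K_J=\bigcup_{y\in J}K_y$.

\emph{Step 1: the map $\colim_JH_pK\to H_p(K_J)$ is injective.}
Put $A_t=K_{(t,G(t))}$ and $Y_t=A_{t_0}\cup\dots\cup A_t$. Since cells are present on boxes,
\[
Y_t\cap A_{t+1}=K_{(t^-,G(t+1))}\subseteq A_t .
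\]
By Mayer--Vietoris, the pushout of $H_p(Y_t)\leftarrow H_p(Y_t\cap A_{t+1})\to H_p(A_{t+1})$ embeds in $H_p(Y_{t+1})$. Pushouts of vector spaces preserve injections. By induction, the colimit $V$ of the zigzag through the points $(t,G(t))$ and $(t^-,G(t+1))$ embeds in $H_p(K_J)$.

These points lie in $J$, and every point of $J$ is below one of them. So the embedding factors through a surjection $V\to\colim_JH_pK$, which proves the claim. Consequently, $\rk^{H_pK}(J)$ is the dimension of the image of $\lim_JH_pK$ in $H_p(K_J)$.

\emph{Step 2: transferring a section.}
Represent an element of $\lim_JH_pK$ by cycles $z_t$ in $K_{(t,F(t))}$. Choose chains $w_t$ in $K_{(t^+,F(t))}$ with $z_{t+1}-z_t=\partial w_t$. Split each $w_t$ into \emph{terms}, each a multiple of one cell, and call $t$ the old date of these terms.

A term on $\sigma$ has $l_\sigma-1\le t\le r_\sigma$. Its new date is the integer $\tau\in[l'_\sigma-1,r'_\sigma]$ nearest to $t$. Then $|\tau-t|\le\epsilon$ and $\tau^+\in[l'_\sigma,r'_\sigma]$. Let $w'_\tau$ be the sum of the terms with new date $\tau$. For each column $s$ of $I$, define
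\[
z'_s=z_{t_0}+\partial\sum_{\tau<s}w'_\tau=z_{t_1}-\partial\sum_{\tau\ge s}w'_\tau .
\]
Since $I^\epsilon\subseteq J$, we have $t_0\le s-\epsilon$, $s+\epsilon\le t_1$ and $F(s-\epsilon)\le f(s)-\epsilon$.

A $p$-cell $\omega$ with $l'_\omega>s$ does not occur in the first expression for $z'_s$. Indeed, $l_\omega>t_0$, and every term on a coface of $\omega$ has new date at least $s$. Similarly, a $p$-cell with $r'_\omega<s$ does not occur in the second expression.

Moreover, all terms with old date less than $s-\epsilon$ have new date less than $s$. So $z'_s-z_{s-\epsilon}$ is the boundary of a sum of terms with old date at least $s-\epsilon$. The chain $w'_s$ also consists of such terms. Thus every cell $\omega$ of $z'_s$ or $w'_s$ has $h_\omega\le F(s-\epsilon)$, and hence $h'_\omega\le f(s)$.

It follows that $z'_s$ is a cycle of $K'_{(s,f(s))}$ and that $w'_s$ is a chain of $K'_{(s^+,f(s))}$. As $z'_{s+1}-z'_s=\partial w'_s$, the cycles $z'_s$ define an element of $\lim_IH_pK'$. Each $z'_s$ is homologous to $z_{t_0}$ in $K_J$.

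Finally, $K'_y\subseteq K_J$ for all $y\in I$. We have shown that the image of
\[
\lim\nolimits_IH_pK'\to\colim_IH_pK'\to H_p(K_J)
\]
contains the image of $\lim_JH_pK$. By Step~1, this gives the required inequality.
\end{proof}

\end{document}
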